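# The Power of Two Rounds in Distributed Active Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian process methods summarize a large dataset by $k$ points of high information gain. The usual way to distribute this selection is to split the data at random, let every machine nominate a few points, and choose among the nominees. Without assumptions on the data, the best known ratios for such two-round protocols are $0.585$ when the final choice is exact and $0.545$ in polynomial time. Both fall short of the guarantee $1-1/e$ of centralized greedy selection.

In this paper, we determine the best ratio that two rounds allow for this objective. It is $\rho^*=0.7862\ldots$. A damped variant of greedy selection attains $\rho^*-\varepsilon$ for every kernel and every number of machines, with $O_\varepsilon(k)$ points sent per machine and no replication of data. No protocol attains $\rho^*+\varepsilon$, even with messages of subexponential size. In polynomial time our protocol attains $0.73$, which exceeds the worst-case ratio of centralized greedy selection on the same objective. No polynomial-time two-round protocol attains $0.743$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

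## 1 Introduction

Exact inference in a Gaussian process (GP) is too expensive for large datasets, and a common remedy is to condition on a small *active set*. The Informative Vector Machine chooses this set by its information gain (Lawrence et al., 2003). The same objective appears in sensor placement (Krause and Guestrin, 2005) and Bayesian optimization (Srinivas et al., 2010). It is monotone and submodular, so greedy selection achieves a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978).

For data that do not fit on one machine, Mirzasoleiman, Karbasi, Sarkar and Krause (2014) proposed GreeDi. Every machine runs greedy selection on its share, and a coordinator runs it again on the union of the results. Active set selection was one of their two main applications. They proved that GreeDi approaches the centralized guarantee when the objective is Lipschitz and the data are dense around an optimal solution. In experiments they observed about 97% of the centralized greedy value.

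Their work raises a basic question. Can two rounds match centralized greedy selection on *every* dataset, and what is the best that they can do? Later research treated the objective as an arbitrary submodular function, and its two-round guarantees remain below $1-1/e$.

In this paper, we answer the question for active set selection. In particular:

- We give a two-round protocol, DampeDi, whose forwarded points contain a solution of expected ratio $\rho^*-\varepsilon$, where $\rho^*=0.7862\ldots$ (Theorem 2).
- We give a polynomial-time second round with ratio $0.731-\varepsilon$ (Theorem 3). In contrast, GreeDi and centralized greedy selection both have worst-case ratio below $0.712$ (Proposition 1).
- We prove unconditionally that $\rho^*$ is optimal, already for the squared exponential kernel (Theorem 4).
- We prove that polynomial-time protocols cannot reach $0.743$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).

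| Second round | Previous guarantee | Our guarantee | Not attainable |
|---|---|---|---|
| Exact | $0.585$, with replication | $\rho^*-\varepsilon$ | $\rho^*+\varepsilon$ |
| Polynomial time | $0.545$, with replication | $0.731-\varepsilon$ | $0.743$ |

Section 2 reviews earlier work. Section 3 defines the problem and shows the limits of greedy selection. Section 4 presents the protocol, Section 5 the impossibility results, and Section 6 concludes. All proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Distributed Submodular Maximization

On adversarial partitions, small summaries cannot give a constant ratio for general submodular functions (Indyk et al., 2014). On random partitions GreeDi does give one (Barbosa et al., 2015; Mirrokni and Zadimoghaddam, 2015).

Mirrokni and Zadimoghaddam also obtain the ratios $0.585$ and $0.545$ in the table, by sending every point to several machines. Liu and Vondrák (2019) obtain $1/2-\varepsilon$ in two rounds with a shared sample. Barbosa et al. (2016) reach $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds. From this line of work we borrow the idea of classifying optimal points by whether a reference machine would have selected them.

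### 2.2 Determinants and Experimental Design

Curvature gives instance-dependent improvements on $1-1/e$ for log-determinant objectives (Sharma et al., 2015; Sviridenko et al., 2017). Determinant maximization has an $e^{k+o(k)}$-approximation (Nikolov, 2015) and composable core-sets with factor $k^{O(k)}$ (Indyk et al., 2020; Gollapudi et al., 2023). These results control the information gain additively, and give no ratio when its value is small compared with $k$.

Our first round adapts the vertex-direction methods of optimal design (Wynn, 1970; Khachiyan, 1996). Our second round uses a saddle-point relaxation in the style of Nikolov and Singh (2016). We round it with an inequality of Anari and Oveis Gharan (2017) and derandomize as in Nikolov (2015). These centralized tools are ingredients. Our contribution concerns how much value survives the first round.

## 3 Active Set Selection

### 3.1 Information Gain

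Let $V$ be a set of $n$ points, $\mathcal K$ a positive semidefinite kernel, and $\sigma^2$ the noise variance. Put $K=\sigma^{-2}\mathcal K$. Up to a factor of two, the information gain of $S\subseteq V$ is
$$f(S)=\log\det(I+K_S).$$
We write $\mathrm{OPT}=\max_{|S|\le k}f(S)$ and assume $\mathrm{OPT}>0$.

Since $K$ is a Gram matrix, we identify the points with vectors in some $\mathbb R^d$. For a set $S$ and weights $y\ge0$, define
$$A_S=\sum_{v\in S}vv^\top,\qquad A(y)=\sum_v y_vvv^\top,\qquad W_y=(I+A(y))^{-1},\qquad |y|=\sum_v y_v.$$
Then $f(S)=\log\det(I+A_S)$. For a matrix $W\succ0$, let
$$\ell_W(v)=\log(1+v^\top Wv).$$
Thus $\ell_{W_y}(v)$ is the gain of $v$ after each point $u$ has been observed with noise variance $\sigma^2/y_u$. Everything our algorithms use can be computed from kernel values.

### 3.2 Two-Round Protocols

Every point is assigned independently to one of $m$ machines, chosen uniformly. A *two-round protocol with message size $s$* then proceeds as follows.

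1. Each machine sees only its own points and forwards at most $s$ of them.
2. The coordinator outputs at most $k$ of the forwarded points.

The protocol has *ratio* $\rho$ if its expected value is at least $\rho\,\mathrm{OPT}$ on every instance. With an exact coordinator, this is the randomized composable core-set model of Mirrokni and Zadimoghaddam (2015), with multiplicity one.

### 3.3 The Limits of Greedy Selection

One might hope to improve GreeDi by running the local greedy algorithm for longer, or by using a better coordinator. The following example bounds what either change can achieve.

**Proposition 1.** *Centralized greedy selection has worst-case ratio below $0.712$ for the information gain. The same holds for every two-round protocol whose machines forward their first $\kappa$ greedy choices, whatever the value of $\kappa$.*

## 4 The DampeDi Approach

### 4.1 The First Round

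Like greedy selection, our local routine repeatedly picks a point of largest posterior variance. However, it records the point as a very noisy observation, and it may then damp all observations made so far. The damping is governed by the potential
$$D_b(y)=\log\det(I+A(y))-b|y|,$$
in which $b$ is a price per unit of precision. A machine does not know the right price, so it tries several.

Fix $\varepsilon\in(0,1/2]$ and set
$$J=\lceil3/\varepsilon^3\rceil,\qquad T=\lceil8Jk/\varepsilon^2\rceil+1,\qquad r=\lceil2/\varepsilon^2\rceil.$$
Ties are broken by a fixed order on $V$.

> **Algorithm 1: $\mathrm{Select}(U)$**
>
> 1. Pick $\min(k,|U|)$ points of $U$ greedily, and let $G$ be their value. If $G=0$, return them. Otherwise put $\gamma=\varepsilon G/k$.
> 2. For $j=1,\dots,J$, start a *run* with $b=e^{j\gamma}-1$ and $y=0$. Repeat at most $T$ times:
>    - Among the points of $U$ not yet picked in this run, let $v$ maximize $\ell_{W_y}(v)$.
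>    - If there is no such point, or if $\ell_{W_y}(v)\le(j+1)\gamma$, halt the run.
>    - Otherwise pick $v$ and set $y_v=1/(J(1+b))$. Then replace $y$ by $\theta y$, where $\theta\in[0,1]$ maximizes $D_b(\theta y)$.
> 3. Return all points picked in steps 1 and 2.

> **Algorithm 2: DampeDi**
>
> 1. Each machine draws $r$ independent, uniformly random colorings of its points with $r$ colors.
> 2. It forwards $\mathrm{Select}(U)$ for each of the resulting $r^2$ color classes $U$.
> 3. The coordinator chooses at most $k$ points from the set $B$ of all forwarded points.

The message size is $O(k/\varepsilon^{12})$, independent of $n$, $m$ and the kernel. The colorings let each point compete against several nearly independent samples without leaving its machine. This replaces the replication used in earlier work.

### 4.2 An Optimal Protocol with an Exact Coordinator

Define
$$h(w)=w-1-\log w,\qquad \varphi(c)=\min_{w>0}\{h(w)+\log(1+cw)\}.$$
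The function $\varphi$ is the Shannon transform of the Marchenko–Pastur law, familiar from the capacity of random channels (Verdú and Shamai, 1999). For $c=b(1+b)$ the minimizer is $w=1/(1+b)$. Our constant is
$$\rho^*=\min_{c>0}\frac{\varphi(c)}{\log(1+c)}=\min_{b>0}\frac{2\log(1+b)-b/(1+b)}{\log(1+b+b^2)}=0.7862\ldots$$

**Theorem 2.** *For every kernel, dataset, $k$ and $m$, the set $B$ formed by DampeDi satisfies*
$$\mathbb E\Big[\max_{S\subseteq B,\,|S|\le k}f(S)\Big]\ge(\rho^*-7\varepsilon)\,\mathrm{OPT}.$$

The proof looks at one color class. Almost every optimal point is either forwarded or has small gain under the posterior built by a run on that class. Damping ensures that the points of this run can substitute for the missing optimal points, even after we condition on the optimal points that did arrive.

### 4.3 A Polynomial-Time Coordinator

For $x\in[0,1]^B$ and $u\in(0,\infty)^B$, let
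$$L(x,u)=\log\det\big(I+A(xu)\big)+\sum_{v\in B}x_vh(u_v),\qquad F(x)=\min_uL(x,u),$$
where $xu$ is the coordinatewise product. The function $F$ is nonnegative and concave. We add zero vectors to $B$ if needed, so that $|B|>k$, and discard them from the output.

> **Algorithm 3: $\mathrm{Merge}(B,k)$**
>
> 1. Find $x^*$ maximizing $F$ over $\{x\in[0,1]^B:|x|=k\}$. Put $x=(1-\varepsilon)x^*+\varepsilon(k/|B|)\mathbf 1$.
> 2. Find $\lambda>0$ such that the distribution $\mu(S)\propto\prod_{v\in S}\lambda_v$ on $k$-subsets of $B$ has marginals $x$.
> 3. By conditional expectations, return a $k$-subset $S$ with $e^{f(S)}\ge\mathbb E_\mu[e^f]$.

Steps 1 and 2 and the line search in Algorithm 1 are convex programs. We treat their solutions as exact. Polynomially many digits of precision suffice, at a further cost of $O(\varepsilon)$ in the ratio.

**Theorem 3.** *DampeDi with Merge as its coordinator runs in polynomial time and has ratio at least $0.731-7\varepsilon$, for every kernel, $k$ and $m$.*

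In particular, $O(k)$ points per machine give ratio $0.73$. By Proposition 1, this is better than the worst case of greedy selection with access to the entire dataset.

## 5 The Limits of Two Rounds

An optimal solution may consist of orthogonal vectors, each of which looks to its own machine like one more random vector. This obstruction matches Theorem 2.

**Theorem 4.** *For every $\varepsilon>0$ there is $\xi>0$ such that the following holds for all large $k$. If $m\ge k/\xi$ and $ms\le e^{\xi k}$, then no two-round protocol with message size $s$ has ratio $\rho^*+\varepsilon$. This remains true when $\mathcal K$ is required to be a squared exponential kernel.*

For efficient protocols, two obstructions can be combined. One half of the optimum is hidden from the machines, and the other half is computationally hard to find.

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time two-round protocol with message size polynomial in $k$ and $m$ has ratio $0.743$ for all $k$ and $m$.*

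## 6 Conclusion

For active set selection, two rounds on a random partition give a better worst-case ratio than centralized greedy selection, with no geometric assumptions. The optimal two-round ratio is exactly $\rho^*$.

We have not determined the polynomial-time threshold exactly. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it lies between $0.731$ and $0.743$. The dependence of our message size on $\varepsilon$ is large, and we have not tested the protocol experimentally.

## Appendix A. Proofs

For $W\succ0$, write $H(W)=\operatorname{tr}h(W)=\operatorname{tr}W-d-\log\det W\ge0$. We use three standard facts. For positive semidefinite $A$ and $A'$,
$$\log\det(I+A)\le H(W)+\operatorname{tr}(WA),\quad\text{with equality at }W=(I+A)^{-1},\tag{1}$$
$$\log\det(I+A+A')\le\log\det(I+A)+\log\det(I+A').\tag{2}$$
Further, if a random set $R\subseteq S$ contains each point of $S$ with probability at least $p$, then
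$$\mathbb Ef(R)\ge p\,f(S).\tag{3}$$
Inequality (1) is $\log\det X\le\operatorname{tr}X-d$ for $X=W^{1/2}(I+A)W^{1/2}$. For (3), order $S$ and compare the marginal gains along $R$ with those along $S$.

### A.1 Proof of Proposition 1

Let $k$ be a large power of two, and put $b_t=3(1-3/k)^{-(k+1-t)}$ for $1\le t\le k+1$. Let $e_1,\dots,e_k$ be orthonormal. The dataset has three kinds of points.

- *Decoys* are many copies of each vector $\sqrt{b_t}\,e_t$, $t\le k$.
- *Fillers* are many vectors of squared length $3$, each orthogonal to all other points.
- The set $O$ consists of the $k$ vectors $\sum_t\pm\sqrt{3(1-1/k)(1+b_t)/k}\;e_t$, with signs given by the rows of a Hadamard matrix.

Suppose one decoy of each type $1,\dots,t-1$ has been chosen. Since $b_j-b_{j+1}=3b_j/k$ and $b_{k+1}=3$, every point of $O$ has posterior variance
$$\Big(1-\frac1k\Big)\Big(3+\frac3k\sum_{j=t}^kb_j\Big)=\Big(1-\frac1k\Big)b_t.$$
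Copies of chosen decoys have variance below $1$. Hence greedy selection takes one decoy of each type in order, and afterwards takes only fillers.

With enough copies and fillers, every machine behaves in this way with probability arbitrarily close to one. The best $k$-subset of the decoys and fillers has value $g=\sum_{t\le k}\log(1+b_t)$. On the other hand, $A_O$ is diagonal, so $f(O)\ge g+k\log(3-3/k)$. Finally,
$$\frac gk\longrightarrow\int_0^1\log(1+3e^{3z})\,dz\le\log3+\frac32+\frac19<2.71,$$
and $2.71/(2.71+\log3)<0.712$. ∎

### A.2 Proof of Theorem 2

We need four lemmas. The first turns scalar inequalities into bounds on $f$.

**Lemma 6.** *Suppose that $\rho\log(1+q/w)\le\psi(w)+\log(1+q)$ for all $q\ge0$ and $w\in(0,1]$, where $\rho>0$. Then for $0\prec Z\preceq I$ and every set $S$,*
$$\rho f(S)\le\operatorname{tr}\psi(Z)+\log\det(I+ZA_S).$$
*The hypothesis holds for $\rho=\rho^*$ and $\psi=h$.*

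*Proof.* Fiedler (1971) proved that symmetric matrices $X,Y$ with eigenvalues $w_j,q_j$ satisfy $\det(X+Y)\le\max_\pi\prod_j(w_j+q_{\pi(j)})$, where $\pi$ ranges over permutations. Take $X=Z$ and $Y=Z^{1/2}A_SZ^{1/2}$. For some $\pi$,
$$f(S)=\log\det(Z+Y)-\log\det Z\le\sum_j\log(1+q_{\pi(j)}/w_j).$$
Apply the hypothesis to each term. The last claim is the definition of $\rho^*$, with $c=q/w$. ∎

The next lemma describes the value available to the coordinator.

**Lemma 7.** *For every finite set of vectors $B$ and every $k\ge1$, there are $0\prec W\preceq I$ and $\tau\ge0$ such that*
$$\max_{S\subseteq B,\,|S|\le k}f(S)\ge\Phi:=H(W)+k\tau+\sum_{v\in B}(\ell_W(v)-\tau)_+.$$
*Moreover, Merge finds a set of value at least $(1-\varepsilon)\Phi$ in polynomial time.*

*Proof.* Given $x$ and $u$, put $\beta_v=v^\top W_{xu}v$. The equality case of (1) gives
$$L(x,u)=H(W_{xu})+\sum_vx_v\big(u_v\beta_v+h(u_v)\big).\tag{4}$$
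The minimum of $u\beta+h(u)$ is $\log(1+\beta)$, attained at $u=1/(1+\beta)$. By (1) and (4), we may therefore restrict $u_v$ to $[1/(1+\|v\|^2),1]$ in the definition of $F$.

The function $L$ is concave in $x$. It is convex in $\log u$, because the determinant is a polynomial in $u$ with nonnegative coefficients. Hence there is a saddle point $(x^*,u^*)$. Put $W=W_{x^*u^*}$.

The point $x^*$ maximizes the linearization of $L(\cdot,u^*)$ at $x^*$. The coefficients of this linearization are $u_v^*\beta_v+h(u_v^*)\ge\ell_W(v)$. By (4), $F(x^*)$ is at least $H(W)$ plus the sum of the $k$ largest values of $\ell_W$. Taking $\tau$ to be the $k$-th largest value gives $F(x^*)\ge\Phi$. By concavity, the point $x$ in Merge satisfies $F(x)\ge(1-\varepsilon)\Phi$.

This $x$ is in the relative interior of the feasible polytope, so the weights $\lambda$ exist. They minimize $\log\sum_{|S|=k}\lambda^S-\sum_vx_v\log\lambda_v$, which is convex in $\log\lambda$.

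We now use Theorem 1.1 of Anari and Oveis Gharan (2017). If $p$ and $q$ are real stable multilinear polynomials with nonnegative coefficients $p_S,q_S$, then, in multi-index notation,
$$\sum_Sp_Sq_S\ge x^x(1-x)^{1-x}\,\inf_{z>0}\frac{p(z)}{z^x}\,\inf_{z>0}\frac{q(z)}{z^x}.$$
Take
$$p(z)=\det\big(I+\operatorname{diag}(z)(I+K_B)\big)=\sum_Se^{f(S)}z^S,\qquad q(z)=\sum_S\mu(S)z^S.$$
Both are real stable: the first is determinantal, and the second is a rescaled elementary symmetric polynomial. Jensen's inequality gives $q(z)\ge z^x$.

With $\pi_v=z_v/(1+z_v)$, we have $p(z)=\det(I+A(\pi))\prod_v(1+z_v)$. Therefore
$$\log\frac{x^x(1-x)^{1-x}p(z)}{z^x}=\log\det(I+A(\pi))+\sum_v\Big[x_v\log\frac{x_v}{\pi_v}+(1-x_v)\log\frac{1-x_v}{1-\pi_v}\Big].$$
The second term in the bracket is at least $\pi_v-x_v$. So the right side is at least $L(x,\pi/x)\ge F(x)$, and $\mathbb E_\mu[e^f]\ge e^{F(x)}$.

Condition on including some points and excluding others. The conditional expectation of $e^f$ can then be computed from a coefficient of the characteristic polynomial of a rescaled Schur complement of $I+K_B$. Thus step 3 takes polynomial time. Letting $\varepsilon\to0$ proves the first claim. ∎

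The third lemma explains why Algorithm 1 keeps its weights small.

**Lemma 8.** *Let $W\succ0$, $b>0$, and $0\le y_v\le1/(e(1+b))$ for all $v$. There is $0\prec P\preceq W$ with*
$$H(P)+\operatorname{tr}(PA(y))-b|y|\le H(W)+\sum_{v:\,y_v>0}\big(\ell_W(v)-\log(1+b)\big)_+.$$

*Proof.* Start from $P=W$ and process the points one at a time. If $t=y_vv^\top Pv>1$, replace $P$ by
$$P-\Big(1-\frac1t\Big)\frac{Pvv^\top P}{v^\top Pv}.$$
This decreases $P$, divides its determinant by $t$, and makes $y_vv^\top Pv=1$. It increases $H(P)$ by at most $\log t$.

Let $g(t)=t$ for $t\le1$ and $g(t)=1+\log t$ for $t\ge1$. The final matrix satisfies
$$H(P)+\operatorname{tr}(PA(y))\le H(W)+\sum_vg(y_vv^\top Wv).$$
It remains to check that $g(y\beta)\le yb+\big(\log\frac{1+\beta}{1+b}\big)_+$ for scalars $\beta\ge0$ and $0\le y\le1/(e(1+b))$.

- If $\beta\le b$, this follows from $g(t)\le t$.
- If $\beta>b$ and $y(1+\beta)\le1$, then $g(y\beta)-yb\le\frac{\beta-b}{1+\beta}\le\log\frac{1+\beta}{1+b}$.
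- If $y(1+\beta)>1$, then $g(y\beta)\le1+\log(y(1+\beta))\le\log\frac{1+\beta}{1+b}$. ∎

The last lemma contains everything we need from the first round. Fix an optimal set $O$. Let $U$ be the first color class of the first coloring on machine 1.

**Lemma 9.** *There are random disjoint sets $O_1,O_2\subseteq O$ with $O_1\subseteq B\setminus U$ and*
$$\mathbb Ef(O_1\cup O_2)\ge(1-4\varepsilon)\,\mathrm{OPT},$$
*for which the following holds in every outcome. Suppose $W\succ0$ and $0\le\tau\le2\,\mathrm{OPT}/(\varepsilon k)$ satisfy*
$$\Xi:=H(W)+\sum_{v\in\mathrm{Select}(U)}(\ell_W(v)-\tau)_+\le2\,\mathrm{OPT}.$$
*Then there is $0\prec Q\preceq I$ such that:*

1. *$\ell_Q(o)\le\tau+2\varepsilon\,\mathrm{OPT}/k$ for all $o\in O_2$.*
2. *For each $\eta\in(0,1]$ there is $0\prec P\preceq W$ with $H(P)+\eta\operatorname{tr}\big((P-Q)(Q^{-1}-I)\big)\le\Xi$.*

*Proof.* **Step 1: few optimal points are lost.** Fix $o\in O$. For $X\subseteq V\setminus\{o\}$, let $g(X)$ indicate that $o\in\mathrm{Select}(X\cup\{o\})$. Let $X_i$ be the set of other points in the class of $o$ under the $i$-th coloring of its machine.

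Each of the sets $X_i$ and $U\setminus\{o\}$ contains every other point independently with probability $\pi=1/(mr)$. Let $p$ be the mean of $g$ under this distribution.

For $i\ne j$, the pairs $(\mathbf 1_{v\in X_i},\mathbf 1_{v\in X_j})$ are independent across $v$. Each pair has correlation coefficient $\delta=(1/r-\pi)/(1-\pi)\in[0,1/r]$. Expanding $g$ in the orthonormal $\pi$-biased Fourier basis gives
$$\operatorname{Cov}\big(g(X_i),g(X_j)\big)=\sum_{S\ne\emptyset}\delta^{|S|}\hat g(S)^2\le p/r.$$
Thus $\sum_ig(X_i)$ has mean $rp$ and variance at most $2rp$. It vanishes exactly when $o\notin B$. For $p>0$, Chebyshev's inequality now gives
$$\Pr\big[o\in\mathrm{Select}(U\cup\{o\})\text{ and }o\notin B\big]\le\min\Big(p,\frac2{rp}\Big)\le\sqrt{2/r}\le\varepsilon.$$
For $p=0$ the probability is zero.

Remove from $O$ the points for which this event occurs, and also the points in $U$. Each point is removed with probability at most $2\varepsilon$. By (3), the remaining set $O'$ has $\mathbb Ef(O')\ge(1-2\varepsilon)\mathrm{OPT}$. Put $O_1=O'\cap B$.

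No point $o\in O'\setminus B$ is picked by $\mathrm{Select}(U\cup\{o\})$. By induction on the steps, that execution makes exactly the same picks as $\mathrm{Select}(U)$. Let $G$ and $\gamma$ be the values that both compute.

**Step 2: the case $G<\varepsilon\,\mathrm{OPT}$.** Every $o\in O'\setminus B$ was passed over in $k$ greedy steps. Its gain with respect to the greedy set is therefore at most $G/k$, and $f(O'\setminus B)\le2G$. We take $O_2=\emptyset$, which loses at most $2\varepsilon\,\mathrm{OPT}$. Both conclusions hold with $Q=I$ and $P=W$.

**Step 3: the case $G\ge\varepsilon\,\mathrm{OPT}$.** Take $O_2=O'\setminus B$. Together with Step 2, this proves the bound on $\mathbb Ef(O_1\cup O_2)$.

Since $\tau/\gamma\le2/\varepsilon^3$, some $j\le J$ has $\tau<j\gamma\le\tau+\gamma$. Consider run $j$, with its price $b=e^{j\gamma}-1$. Its weights satisfy the hypothesis of Lemma 8, because $J\ge3$. By that lemma and (1), every iterate satisfies
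$$D_b(y)\le\Xi\le2\,\mathrm{OPT}\le2G/\varepsilon.$$

Put $a=b/(1+b)$, so that $a^2\le a\le\log(1+b)\le J\gamma$. Each pick increases $D_b$ by at least
$$\log\Big(1+\frac{a+e^\gamma-1}J\Big)-\frac aJ=\log\Big(1+\frac aJ\Big)-\frac aJ+\log\Big(1+\frac{e^\gamma-1}{J+a}\Big)\ge-\frac{a^2}{2J^2}+\frac\gamma{J+a}\ge\frac\gamma{4J}.$$
Here we used $\log(1+z)\ge z-z^2/2$ and the concavity of the logarithm. Damping does not decrease $D_b$. As $T\gamma/(4J)>2G/\varepsilon$, the run halts before making $T$ picks.

Let $y$ be its final iterate and put $Q=W_y$. Every $o\in O_2$ has $\ell_Q(o)\le(j+1)\gamma\le\tau+2\gamma$, since otherwise the run on $U\cup\{o\}$ would have picked it. As $G\le\mathrm{OPT}$, the first conclusion follows.

After damping, the derivative of $\theta\mapsto D_b(\theta y)$ at $\theta=1$ is nonnegative. This says that $b|y|\le\operatorname{tr}(QA(y))$, which also holds if $y=0$. Apply Lemma 8 to $\eta y$ and substitute $A(y)=Q^{-1}-I$. This gives the second conclusion. ∎

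We now prove the theorem. Let $\mathrm{ALG}=\max_{S\subseteq B,|S|\le k}f(S)$. It suffices to show that, in every outcome,
$$(1+\varepsilon)\mathrm{ALG}\ge\rho^*f(O_1\cup O_2)-2\varepsilon\,\mathrm{OPT}.\tag{5}$$
This is immediate if $O_2=\emptyset$. Otherwise let $k'=|O_2|+\lfloor\varepsilon k\rfloor\ge\varepsilon k$ and $M=I+A_{O_1}$.

Apply Lemma 7 with budget $k'$ to the vectors $M^{-1/2}v$ for $v\in B\setminus O_1$. Their information gain is $S\mapsto f(O_1\cup S)-f(O_1)$. Let $\widehat W$ and $\tau$ be the result, and put $W=M^{-1/2}\widehat WM^{-1/2}$. Then
$$H(\widehat W)+f(O_1)=H(W)+\operatorname{tr}(WA_{O_1}).$$
Since $\mathrm{Select}(U)\subseteq B\setminus O_1$, some $S\subseteq B\setminus O_1$ with $|S|\le k'$ satisfies
$$f(O_1\cup S)\ge\Xi+\operatorname{tr}(WA_{O_1})+k'\tau.\tag{6}$$
The set $O_1\cup S$ has at most $(1+\varepsilon)k$ points. By (3), its value is at most $(1+\varepsilon)\mathrm{ALG}\le2\,\mathrm{OPT}$. So $W$ and $\tau$ satisfy the hypotheses of Lemma 9.

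Take $Q$ and $P$ from that lemma with $\eta=1$. By $P\preceq W$ and (1),
$$\begin{aligned}\Xi+\operatorname{tr}(WA_{O_1})&\ge H(P)+\operatorname{tr}\big(P(Q^{-1}-I+A_{O_1})\big)-\operatorname{tr}(I-Q)\\&\ge\log\det(Q^{-1}+A_{O_1})-\operatorname{tr}(I-Q)\\&=H(Q)+\log\det(I+QA_{O_1}).\end{aligned}$$
Moreover, $k'\tau\ge\sum_{o\in O_2}\ell_Q(o)-2\varepsilon\,\mathrm{OPT}$. Substituting both bounds in (6) and using (2), we get
$$(1+\varepsilon)\mathrm{ALG}\ge H(Q)+\log\det(I+QA_{O_1\cup O_2})-2\varepsilon\,\mathrm{OPT}.$$
Lemma 6 now gives (5). ∎

### A.3 Proof of Theorem 3

An efficient coordinator cannot identify $O_1$ and condition on it. We instead combine one matrix that controls $O_1$ with another that controls $O_2$. Define
$$\psi(w)=\tfrac12h(w)+h(\sqrt w)=\frac{w-3}2+\sqrt w-\log w\ge0.$$

**Lemma 10.** *If $0\prec P,Q\preceq I$, there is $Z\succ0$ with $Z\preceq P$, $Z\preceq Q$ and*
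$$\operatorname{tr}\psi(Z)\le H(P)+\tfrac12\operatorname{tr}\big((P-Q)(Q^{-1}-I)\big).$$

*Proof.* We first show that, for $p,q\in(0,1]$,
$$\psi(\min(p,q))\le h(p)+\tfrac12(p-q)(1/q-1).\tag{7}$$
If $p\le q$, this follows from $p/q+q\ge2\sqrt p$. If $p>q$, the right side equals
$$p\,\frac{1+q}{2q}-1-\log p-\frac{1-q}2\ \ge\ \log\frac{1+q}{2q}-\frac{1-q}2=\psi(q)+\log\frac{1+q}2+1-\sqrt q.$$
The function $\log\frac{1+q}2+1-\sqrt q$ is nonincreasing and vanishes at $1$. This proves (7).

Diagonalize $P$ and $Q$ simultaneously by congruence:
$$P=X\operatorname{diag}(p_j)X^\top,\qquad Q=X\operatorname{diag}(q_j)X^\top,$$
where $X$ is invertible and has unit columns. Since $P,Q\preceq I$, all $p_j,q_j$ lie in $(0,1]$. Put $z_j=\min(p_j,q_j)$, $Z=X\operatorname{diag}(z_j)X^\top$ and $\Gamma=-\log\det(X^\top X)$.

The right side of the lemma equals
$$\Gamma+\sum_j\big[h(p_j)+\tfrac12(p_j-q_j)(1/q_j-1)\big].$$
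The number $\operatorname{tr}Z^{1/2}$ is the nuclear norm of $X\operatorname{diag}(\sqrt{z_j})$, so it is at most $\sum_j\sqrt{z_j}$. Hence $\operatorname{tr}\psi(Z)\le\Gamma+\sum_j\psi(z_j)$, and (7) completes the proof. ∎

**Lemma 11.** *The hypothesis of Lemma 6 holds for this $\psi$ and $\rho=0.731$.*

*Proof.* For $w\ge\rho$, concavity gives $\rho\log(1+q/w)\le\log(1+q)$. For $w<\rho$, the difference between the two sides is smallest at $q=(\rho-w)/(1-\rho)$. There it equals
$$\Delta(w)=\frac{w-3}2+\sqrt w+(1-\rho)\log\frac{1-w}w-\rho\log\rho-(1-\rho)\log(1-\rho).$$
We have $\Delta'(w)=N(w)/(2w(1-w))$, where $N(w)=(w+\sqrt w)(1-w)-0.538$ is concave. Direct evaluation gives
$$-0.0006<N(0.22)<0<N(0.23),\qquad\Delta(0.22)>0.0017.$$
Thus $\Delta$ decreases on $(0,0.22]$. On $[0.22,0.23]$ we have $\Delta'>-0.002$, so $\Delta$ stays positive. On $[0.23,\rho]$, the function $N$ changes sign at most once, from positive to negative. The minimum of $\Delta$ there is at an endpoint, and $\Delta(\rho)=\psi(\rho)\ge0$. ∎

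Apply Lemma 7 to $B$ with budget $k$. Since $\Phi\le\mathrm{OPT}$, the resulting $W$ and $\tau$ satisfy the hypotheses of Lemma 9. The sets $O_1$ and $\mathrm{Select}(U)$ are disjoint subsets of $B$, and $|O_1|+|O_2|\le k$. Therefore
$$\Phi\ge\Xi+\sum_{o\in O_1}\ell_W(o)+|O_2|\tau.$$
Take $P$ and $Q$ from Lemma 9 with $\eta=1/2$, and then $Z$ from Lemma 10. We have $Z\preceq W$, $Z\preceq Q$ and $\operatorname{tr}\psi(Z)\le\Xi$. By (2) and Lemmas 6 and 11,
$$\Phi+2\varepsilon\,\mathrm{OPT}\ge\operatorname{tr}\psi(Z)+\sum_{o\in O_1\cup O_2}\ell_Z(o)\ge0.731\,f(O_1\cup O_2).$$
Merge returns a set of value at least $\Phi-\varepsilon\,\mathrm{OPT}$. Taking expectations proves the theorem. ∎

### A.4 Proof of Theorem 4

Both impossibility proofs use a random instance in $\mathbb R^k$, with its points labeled in uniformly random order. It has $n_0$ *structured* vectors and $\lceil sm/\varepsilon\rceil$ independent *background* vectors, uniform on the sphere of squared radius $c$. Some structured vectors are called *planted*. Each planted vector, taken alone, has the same distribution as a background vector. We start with three observations.

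**Planted vectors are rarely forwarded.** Suppose $m\ge n_0/\varepsilon$. With probability at least $1-\varepsilon$, a given planted vector shares its machine with no other structured vector. It is then exchangeable with the $Y$ background vectors on that machine. Since $Y$ is binomial, $\mathbb E[s/(Y+1)]\le\varepsilon$. So each planted vector is forwarded with probability at most $2\varepsilon$.

**Expected determinants.** Let $M\succ0$, and let $v_1,\dots,v_l$ be background vectors with $l\le k$. For every $\nu>0$,
$$\mathbb E\det\Big(M+\sum_{i\le l}v_iv_i^\top\Big)\le e\sqrt k\;e^{l\,h(\nu)}\det\Big(M+\frac{lc\nu}kI\Big).\tag{8}$$
To see this, write $\det(M+zI)=\sum_ja_jz^j$, where $a_j\ge0$. The determinant is affine in each rank-one summand, and $\mathbb E[v_iv_i^\top]=(c/k)I$. Hence the left side equals $\sum_{j\le l}\frac{l!}{(l-j)!}(c/k)^ja_j$. For $l\ge1$, now use $1/(l-j)!\le e^{l\nu}(l\nu)^{j-l}$ and $l!\le e\sqrt l\,(l/e)^l$. The case $l=0$ is trivial.

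**Concentration.** Consider a product of groups $SO(a_i)$ with all $a_i\ge a$, under Haar measure and the Frobenius metric. A $\Lambda$-Lipschitz function on it exceeds its mean by $z$ with probability at most $\exp(-(a-2)z^2/(24\Lambda^2))$ (Meckes, 2019, Theorem 5.17).

The gradient $2(I+XX^\top)^{-1}X$ of $\log\det(I+XX^\top)$ has singular values at most $1$. Suppose a set $S$ of at most $k$ vectors consists of columns of such Haar matrices, scaled to squared length at most $c'$. Then $f(S)$ is $\sqrt{c'k}$-Lipschitz. A union bound shows that
$$f(S)\le\mathbb Ef(S)+\varepsilon k\quad\text{for all such }S\tag{9}$$
with probability $1-o(1)$, provided that $\log(n+1)\le\varepsilon^2(a-2)/(48c')$. Each background vector may be regarded as the first column of its own Haar matrix.

Now choose $c$ with $\varphi(c)=\rho^*\log(1+c)$. Let the structured vectors be a random orthonormal basis scaled by $\sqrt c$, and call all of them planted. Then $\mathrm{OPT}=k\log(1+c)$.

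By (8) and Jensen's inequality, any fixed $k$ background vectors have expected value at most $k\varphi(c)+\log(e\sqrt k)$. For $\xi$ small enough, $m\ge k/\varepsilon$ and (9) applies with $a=k$. Each forwarded planted vector adds at most $\log(1+c)$. The expected value of any protocol is therefore at most
$$k\varphi(c)+O(\varepsilon k)=(\rho^*+O(\varepsilon))\,\mathrm{OPT}.$$

For the squared exponential kernel, rescale all points to unit length and take
$$\mathcal K(u,v)=\exp(-\varepsilon\|u-v\|^2/2),\qquad\sigma^{-2}=ce^\varepsilon/\varepsilon.$$
Then $K(u,v)=c/\varepsilon+c\langle u,v\rangle+R(u,v)$, where $R$ is positive semidefinite with diagonal at most $c\varepsilon$. The values of sets do not decrease. By (2), each set of size at most $k$ gains at most $\log(1+ck/\varepsilon)+c\varepsilon k$, so the same bound on the ratio holds.

Averaging yields a fixed bad instance, and rescaling $\varepsilon$ completes the proof. ∎

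### A.5 Proof of Theorem 5

We use the hardness of maximum coverage (Feige, 1998) in the form given by Feige, Lovász and Tetali (2004). An instance consists of a universe $\Omega$, an integer $q$, and sets $C_1,\dots,C_N\subseteq\Omega$ of size $|\Omega|/q$. For every fixed $\varepsilon>0$, it is NP-hard to distinguish two cases.

- **Yes:** some $q$ of the sets partition $\Omega$.
- **No:** for every $j$, any $j$ sets leave at least an $e^{-j/q}-\varepsilon$ fraction of $\Omega$ uncovered.

**The instance.** Put $t=(N+|\Omega|)^2$, $k=2t|\Omega|$ and $a=k/(2q)$. Write $\mathbb R^k=E\oplus E^\perp$ with $E=\mathbb R^\Omega\otimes\mathbb R^t$. Draw the following vectors independently.

- For each $i$, draw a Haar-random orthonormal basis of the $a$-dimensional space $\mathbb R^{C_i}\otimes\mathbb R^t$, and scale it to squared length $12$.
- Draw an orthonormal basis of $E^\perp$ and scale it to squared length $6$. These are the planted vectors.
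- Draw background vectors as in Section A.4, with $c=6$ and $m=\lceil(Na+k)/\varepsilon\rceil$.

Finally, apply one random rotation to all structured vectors. Each planted vector then has the background distribution, so it is forwarded with probability at most $2\varepsilon$. The instance has polynomial size. In the Yes case,
$$\mathrm{OPT}\ge\frac k2\log13+\frac k2\log7=\frac k2\log91.$$

**The No case.** Let $\varepsilon'=\varepsilon\log(1/\varepsilon)$. We claim that, with probability $1-o(1)$, every set $S$ of at most $k$ unplanted vectors satisfies
$$f(S)\le\frac k2\Big(\log108-\frac43\Big)+O(\varepsilon'k).\tag{10}$$
The background is rotation invariant, so we may ignore the final rotation. Since $a\ge t$ and $\log n=O(\log t)$, the estimate (9) applies. It remains to bound $\log\mathbb Ee^{f(S)}$ for a fixed $S$.

Let $S$ consist of $l$ background vectors and a set $S_1$ containing $x_ia$ vectors of basis $i$. Put $\alpha=1+2l/k\in[1,3]$. By (8) with $\nu=1/3$,
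$$\log\mathbb Ee^{f(S)}\le O(\log k)+l\,h(1/3)+k\log\alpha+\log\mathbb E\det(I+A_{S_1}/\alpha).\tag{11}$$

Define $p_i\in[0,x_i]$ by $x_i=3p_i/(1+2p_i)$. The Bernoulli relative entropy is then
$$\mathrm{KL}(x_i\|p_i)=x_i\log3-\log(1+2p_i).$$
For $\omega\in\Omega$, put $z_\omega=(12/\alpha)\sum_{i:\,\omega\in C_i}p_i$.

Form a set $R$ by including each vector of basis $i$ independently with probability $p_i$. By multilinearity, $\mathbb E\det(I+A_R/\alpha)=\prod_\omega(1+z_\omega)^t$. With probability at least $\prod_ie^{-a\,\mathrm{KL}(x_i\|p_i)}/(a+1)$, the set $R$ has exactly $x_ia$ vectors of every basis $i$. Given this event, $A_R$ has the distribution of $A_{S_1}$. Consequently,
$$\log\mathbb E\det(I+A_{S_1}/\alpha)\le\frac k2\operatorname*{avg}_\omega\log(1+z_\omega)+a\sum_i\mathrm{KL}(x_i\|p_i)+N\log(a+1).\tag{12}$$

To bound the average, fix $\theta>0$. Choose each $C_i$ independently with probability $y_i=1-e^{-12\theta p_i/\alpha}$, and put $\Lambda=\frac1q\sum_iy_i$. The No condition and Jensen's inequality give, for any $\beta\ge0$,
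$$\operatorname*{avg}_\omega(1-e^{-\theta z_\omega})\le1-e^{-\Lambda}+\varepsilon\le1-e^{-\theta\beta}+e^{-\theta\beta}(\Lambda-\theta\beta)+\varepsilon.$$
Take $\beta=6/\alpha-1$ and integrate, using
$$\log(1+z)=\int_0^\infty(1-e^{-\theta z})\,e^{-\theta}\,\frac{d\theta}\theta.$$
For $\theta<\varepsilon$, we instead bound the average by $\theta\operatorname{avg}_\omega z_\omega\le24\theta$. The result is
$$\operatorname*{avg}_\omega\log(1+z_\omega)\le h(\alpha/6)+\frac1q\sum_i\log(1+2p_i)+O(\varepsilon').$$
Thus the right side of (12) is at most $\frac k2h(\alpha/6)+|S_1|\log3+O(\varepsilon'k)$.

From $\log\alpha\le\alpha/2-1+\log2$, we get
$$k\log\alpha+\frac k2h(\alpha/6)\le\frac k2\Big(\log12-\frac43\Big)+\frac{2l}3.$$
Also $h(1/3)=\log3-2/3$ and $l+|S_1|\le k$. Substituting in (11) proves (10).

**The reduction.** Simulate a protocol with ratio $0.743$, and delete the planted vectors from its output. In the Yes case, the remaining set has expected value at least $0.743\cdot\frac k2\log91-O(\varepsilon k)$. Its value never exceeds $k\log13$. Since
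$$\frac{\log108-4/3}{\log91}=0.7423\ldots<0.743,$$
for a small enough constant $\varepsilon$ its value exceeds the bound (10) with probability bounded away from zero. In the No case this happens with probability $o(1)$.

Working with vectors rounded to polynomially many digits changes these estimates negligibly. Repeating the experiment distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
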